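# On the functional estimation of the drift of a recurrent diffusion: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central limit theorem of Bandi and Moloche (2008, Theorem 5) for the Nadaraya–Watson estimator of the drift of a Harris recurrent multivariate diffusion. The coefficients are locally Lipschitz with linear growth, and the bandwidth is nonrandom. We make explicit the local smoothness that defines the bias, and a tail condition that is automatic for compactly supported kernels. Neither ellipticity nor regular variation is needed. The key observation is that deleting two terms from an i.i.d. sequence changes its renewal count by at most four in mean. Examples show that some tail condition is necessary and that arbitrary data-dependent bandwidths cannot be allowed. They also show that two companion statements of the 2008 draft, almost sure drift consistency and normality of the diffusion estimator, fail as printed.

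*Keywords:* Harris recurrence, Multivariate diffusions, Kernel estimation, Random norming.

## 1 Introduction

The drift of a diffusion can be estimated at a point whenever the process keeps returning to the vicinity of that point. Bandi and Moloche (2008), BM henceforth, develop this idea in arbitrary dimension. Their central result, Theorem 5, says that the kernel drift estimator is asymptotically normal once it is normalized by the estimated occupation density. Theorem numbers and comparisons below refer to the 2008 draft, not to the journal version of 2018.

The difficulty lies in the normalization. The estimation error is essentially a martingale. Under null recurrence, its quadratic variation remains random in the limit and depends on the same path. One must therefore show that the martingale is asymptotically Gaussian *given* the amount of time spent near the point.

We obtain this from a one-line inequality. Cut the path into cycles, and count the cycles needed to pass the end of the sample. Deleting two consecutive cycles can lower this count by at most two, and it leaves the law of the count unchanged. Hence it changes the count by at most four in mean. The martingale increment over the first deleted cycle is orthogonal to every bounded function of the modified count. Summing over cycles gives the conditional normality. Apart from this, the proof needs a variance bound for cycle sums and a bound on the sampling error. Beyond textbook probability and stochastic calculus, it uses only the existence of small sets and the uniqueness of the invariant measure.

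The theorem is proved for nonrandom bandwidths, under rate conditions weaker than BM's. We state two requirements that their derivation uses tacitly: smoothness at the estimation point, and control of the kernel's tails against the invariant measure. Without a requirement of the second kind the theorem is false. Compactly supported kernels always meet ours.

Earlier proofs use more machinery. BM combine the quotient limit theorem, the Darling–Kac theorem, covering arguments over bandwidths, and the Dambis–Dubins–Schwarz and Knight theorems. The closest recent work, McErlean and Wu (2026), treats diffusions on manifolds. It relies on the limit theory of Höpfner and Löcherbach (2003), and assumes uniform ellipticity, regular variation and a compactly supported kernel. Löcherbach and Loukianova (2008) obtain convergence rates for multivariate kernel drift estimates without regular variation. For scalar diffusions, where local time is available, see Bandi and Phillips (2003), Loukianova and Loukianov (2008), and Aït-Sahalia and Park (2016).

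Several of our ingredients are borrowed. The cycles come from the splitting method of Nummelin (1978) and Athreya and Ney (1978). We apply it at exponential times, as do Sigman (1990) and Löcherbach and Loukianova (2008), in the retrospective form of Mykland et al. (1995). The deterministic scale for the count follows Chen (1999). Asymptotic independence of cycle sums and cycle counts goes back at least to Kesten (1962). Complex exponential martingales are used as in McLeish (1974), and partitions by exit times as in Karandikar (1995). Leave-out comparisons are familiar from Stein's method, but we have not seen them combined with the renewal inequality above.

Section 2 defines the estimator and Section 3 gives the assumptions on the process. Section 4 describes the cycles, Section 5 states the results, and Section 6 concludes. All proofs are in the Appendix. We write $\Rightarrow$ for weak convergence, $\phi(f)$ for $\int f\,d\phi$, and $c$ for constants that may change from line to line.

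## 2 The model and the estimator

Let $X$ take values in a Borel set $I\subseteq\mathbb R^d$ and solve
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t ,$$
where $B$ is a standard Brownian motion of any dimension and $X_0$ is independent of $B$. Put $a=\sigma\sigma'$. We observe $X_\Delta,\dots,X_{n\Delta}$, where $\Delta=T/n$. Limits are taken along any nonrandom sequence of designs $(n,T,h)$ with $T\to\infty$, $\Delta\to0$ and $h\to0$.

Fix $x\in I$ and a kernel $K$, and put $f(y)=K((y-x)/h)$. The estimators of the occupation density and of the drift are
$$\widehat L=\frac{\Delta}{h^d}\sum_{i=1}^n f(X_{i\Delta}),\qquad 
\widehat\mu=\frac{\sum_{i=1}^{n-1}f(X_{i\Delta})(X_{(i+1)\Delta}-X_{i\Delta})}{\Delta\sum_{i=1}^n f(X_{i\Delta})},$$
with $\widehat\mu=0$ if the denominator vanishes. Let $[t]$ be the largest multiple of $\Delta$ not exceeding $t$, and write
$$H=h^d\widehat L,\qquad f_t=f(X_t),\qquad \bar f_t=f(X_{[t]}).$$
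Then
$$H=\int_0^T\bar f_t\,dt+O(\Delta),\qquad H\widehat\mu=\int_0^T\bar f_t\,dX_t+o_p(1).\tag{1}$$

## 3 Harris recurrence

**Assumption 1**

(a) *The coefficients are locally Lipschitz, and $|\mu|+|\sigma|\le cw$, where $w(y)=(1+|y|)^\gamma$ for some $\gamma\in[0,1]$.*

(b) *$X$ is Harris recurrent with $\sigma$-finite invariant measure $\phi$. That is, $\phi(A)>0$ implies $\int_0^\infty\mathbf 1_A(X_t)\,dt=\infty$ almost surely, from every starting point in $I$.*

(c) *The point $x$ is interior to $I$, and $\mu$ is twice differentiable at $x$. Near $x$, $\phi$ has a density $p$ that is differentiable at $x$, with $p(x)>0$.*

With $\gamma=1$, part (a) is BM's Assumption 1(a). They use their Assumption 1(b) only through Harris recurrence, which we assume directly. Part (c) is what their bias formula presupposes. The matrix $a$ may be singular.

A $\sigma$-finite invariant measure is unique up to a constant factor (Azéma et al., 1967). The factor plays no role in our statements. Fix a closed ball $C\subset I$, centered at $x$, on which $p$ is bounded and positive.

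## 4 Preliminaries about recurrence cycles

We add to the probability space a unit-rate Poisson process and a sequence of uniform variables, independent of each other and of $(X_0,B)$. They are used to mark some of the Poisson times. The enlarged filtration is $(\mathcal F_t)$, and $B$ remains a Brownian motion in it. We write $P_y$ and $P_\nu$ for the law of this system started from a point $y$ or a law $\nu$.

Let $\tau_0<\tau_1<\cdots$ be the marked times. For $j\ge1$, *cycle $j$* is the path on $[\tau_{j-1},\tau_j]$. Let $\rho_j\ge0$ be the time from $\tau_{j-1}$ to the last Poisson time strictly before $\tau_j$.

**Lemma 1 (Cycles)** *Under Assumption 1, the marks, a probability $\nu$ and the scale of $\phi$ can be chosen so that the $\tau_j$ are finite stopping times and the following hold.*

(i) *The system after $\tau_j$ has law $P_\nu$. For $j\ge1$ it is independent of $\mathcal F_{\tau_{j-1}}\vee\sigma(\rho_j)$.*

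(ii) *$\beta:=E(\tau_1-\tau_0-\rho_1)$ is finite and positive.*

(iii) *For Borel $g\ge0$, $\;E_\nu\int_0^{\tau_0}g(X_t)\,dt=\phi(g)$.*

(iv) *If also $g=0$ outside $C$, then $E_\nu\big(\int_0^{\tau_0}g(X_t)\,dt\big)^2\le c\,\|g\|_\infty\,\phi(g)$.*

By (i), the odd cycles are i.i.d., and so are the even cycles. The $\rho_j$ are i.i.d., and $(\rho_i)_{i\ge j+2}$ is independent of $\mathcal F_{\tau_j}$. Define
$$J_t=\min\{j\ge0:\tau_j>t\},\qquad S_j=\sum_{i=1}^j(\rho_i+\beta),\qquad N=\min\{j:S_j>T\},\qquad v=EN.$$
Thus $N$ is a version of the cycle count $J_T$ built from i.i.d. durations, and $v\le 1+T/\beta$. Let $N^{(j)}$ be defined like $N$ after deleting $\rho_j$ and $\rho_{j+1}$ from the sequence.

**Lemma 2 (The cycle count)** *Under Assumption 1:*

(i) *$v\to\infty$, both $N/v$ and $v/N$ are tight, and $J_T/N\to1$ almost surely.*

(ii) *$E|N-N^{(j)}|\le4$ for every $j\ge1$.*

From now on $b>0$ is a constant and $m=\lceil bv\rceil$. By (i), $\liminf P(T<\tau_m)\to1$ as $b\to\infty$. So an $O_p$ or $o_p$ bound that holds uniformly on $[0,\tau_m]$ for every $b$ also holds at time $T$.

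**Lemma 3 (Normality under random norming)** *Let Assumption 1 hold. Let $M$ be a continuous local martingale for $(\mathcal F_t)$, depending on the design, with $M_0=0$. Suppose that for some constant $s\ge0$ and every $b$,*
$$\sup_{t\le\tau_m}\big|\langle M\rangle_t-s^2J_t/v\big|=o_p(1).\tag{2}$$
*Then $M_T/\sqrt{N/v}\Rightarrow\mathbf N(0,s^2)$.*

**Remark 1** The ratio $N/v$ need not converge in law. This is why no Darling–Kac theorem is required.

## 5 Asymptotics

The next assumption is implied by BM's Assumption 2.

**Assumption 2** *$K(u)=\prod_{i=1}^dk(u_i)$, where $k$ is nonnegative, bounded, continuous and symmetric, with $\int k=1$ and $\kappa_2=\int u^2k(u)\,du<\infty$. There are $\varepsilon>0$ and an integrable $D\ge0$ such that $|K(z)-K(u)|\le D(u)|z-u|$ whenever $|z-u|<\varepsilon$.*

**Assumption 3 (Tails)** *As $h\to0$,*
$$\int_{I\setminus C}K\Big(\frac{y-x}h\Big)w^2(y)\,\phi(dy)=o(h^{d+2}),\qquad \int_ID\Big(\frac{y-x}h\Big)w^4(y)\,\phi(dy)=O(1).$$

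**Remark 2 (When Assumption 3 holds)** Given Assumptions 1 and 2, each of the following is sufficient.

1. The kernel has compact support. Nothing more is asked of the process, since $D$ can be taken with compact support.
2. $\phi$ has a density $p$ on $I$ with $w^4p$ bounded. Nothing more is asked of the kernel, since $\int_{|u|>c/h}K=o(h^2)$.
3. The kernel is Gaussian, and the $\phi$-measure of a ball grows at most exponentially with its radius.

Two estimates connect the estimator with the cycles.

**Lemma 4 (Occupation integrals)** *Let Assumptions 1–3 hold. Let $g$ be a Borel function, depending on the design, with $|g|\le cfw^2$ and $\phi(|g|\mathbf 1_C)=O(h^q)$. Then*
$$\sup_{t\le\tau_m}\Big|\int_0^tg(X_u)\,du-J_t\,\phi(g)\Big|=O_p\big(1+\sqrt{vh^q}\big)+o_p(vh^{d+2}).$$

**Lemma 5 (Sampling error)** *If Assumptions 1–3 hold and $\sqrt\Delta/h\to0$, then*
$$\int_0^{\tau_m}|\bar f_t-f_t|\,w^2(X_t)\,dt=O_p\big(1+v\sqrt\Delta/h\big).$$

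### 5.1 Estimating the drift vector

Define the vector $\Gamma$ by
$$\Gamma_j=\kappa_2\sum_{i=1}^d\Big(\partial_i\mu_j(x)\,\frac{\partial_ip(x)}{p(x)}+\frac12\,\partial_i^2\mu_j(x)\Big),\qquad j=1,\dots,d.$$

**Theorem 1 (The limiting distribution of the drift estimator)** *Let Assumptions 1–3 hold, and let the bandwidth be nonrandom. Suppose that*
$$\widehat Lh^d\to\infty\ \text{ in probability},\qquad \sqrt\Delta\,\widehat L/h=O_p(1).\tag{3}$$
*Then $\widehat\mu\to\mu(x)$ in probability. If also $\widehat Lh^{d+4}=O_p(1)$, then*
$$\sqrt{\widehat Lh^d}\,\big(\widehat\mu-\mu(x)-h^2\Gamma\big)\Rightarrow\mathbf N\Big(0,\Big(\int k^2\Big)^d a(x)\Big).\tag{4}$$
*If $\widehat Lh^{d+4}\to0$ in probability, the term $h^2\Gamma$ may be omitted.*

**Remark 3 (Comparison with BM)** The two limit statements are their (20) and (21). They require, almost surely,
$$\widehat Lh^d\to\infty,\qquad (\Delta\log(1/\Delta))^{1/2}\,\widehat L/h^d\to0,\qquad \widehat Lh^{d+4}=O(1).$$
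These imply our rate conditions. Assumption 3 is absent from their statement, but their expansion (53) discards the kernel's tails, and their discretization step integrates $D$ against $\phi$. Our version of the tail condition is sufficient, and we do not claim that it is the weakest possible.

### 5.2 Limits of the theory

The following examples explain the form of Theorem 1. They are not used in its proof. Let $\widehat a$ be BM's diffusion estimator, obtained from $\widehat\mu$ by replacing each increment with its outer product.

**Proposition 1 (Counterexamples)** *Let $d=1$ and $x=0$. In each case below, the process is smooth and nondegenerate, and BM's Assumptions 1(a), 1(b) and 2 hold.*

(i) *Without a tail condition, (4) can fail for a nonrandom bandwidth that satisfies the hypotheses of their Theorem 5.*

*For a stationary process and a compactly supported kernel:*

(ii) *(4) can fail for a data-dependent bandwidth that satisfies those hypotheses.*

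(iii) *The hypotheses of their Theorem 4 do not imply $\widehat\mu\to\mu(0)$ almost surely.*

(iv) *The hypotheses of the first part of their Theorem 7 do not imply that $\sqrt{\widehat Lh/\Delta}\,(\widehat a-a(0))$ is tight.*

**Remark 4 (What is not covered)** We prove no positive result for $\widehat a$, and none for particular data-driven bandwidth rules. The mechanism behind (iv) is the random smoothing bias found for a fixed span by Bandi and Phillips (2003).

## 6 Conclusion

Asymptotic normality of the kernel drift estimator, under Assumptions 1–3 and with nonrandom bandwidths, does not require a limit law for occupation times. It is enough that the cycle count is tight on the scale of its mean and that each cycle has bounded mean influence on it. Both facts hold for every process satisfying Assumption 1, so one argument covers positive and null recurrence in every dimension.

## 7 Appendix

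**Proof of Lemma 1** Let $P_t$ be the transition semigroup, and put
$$R=\int_0^\infty e^{-t}P_t\,dt,\qquad Q=\int_0^\infty2e^{-2t}P_t\,dt.$$
We use the small set theorem (Meyn and Tweedie, 1993, Theorem 5.2.1) in the following form. If $Q(y,A)>0$ for all $y$ whenever $\phi(A)>0$, then there are a set $S$ with $\phi(S)>0$, an integer $l$ and a nonzero measure $\nu_0$ such that $Q^l(y,\cdot)\ge\nu_0$ for $y\in S$. Harris recurrence supplies the hypothesis, and by inner regularity we may take $S$ compact.

We pass from $S$ to $C$ by the argument of their Proposition 6.2.8. Solutions depend continuously on the starting point, so $Q(\cdot,S)$ is upper semicontinuous. It is also positive. By Baire's theorem, it is bounded away from zero on some open ball $O\subset C$. Since $\phi(O)>0$, the lower semicontinuous function $Q(\cdot,O)$ is positive, hence bounded away from zero on $C$. Comparing gamma densities gives $R\ge2^{-l-2}Q^{l+2}$. Thus there are $\delta>0$ and a probability $\nu$ with
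$$R(y,dz)\ge\delta\,\mathbf 1_C(y)\,\nu(dz).$$

Write the right side as $\psi(y,z)R(y,dz)$, with $\psi\in[0,1]$ jointly measurable. Let $\zeta_1<\zeta_2<\cdots$ be the Poisson times, and let $\zeta_0=0$. Using a fresh uniform variable, mark $\zeta_{i+1}$ with probability $\psi(X_{\zeta_i},X_{\zeta_{i+1}})$. Then
$$P\big(\zeta_{i+1}\text{ is marked},\ X_{\zeta_{i+1}}\in dz\mid\mathcal F_{\zeta_i}\big)=\delta\,\mathbf 1_C(X_{\zeta_i})\,\nu(dz).\tag{5}$$

Let $V$ count the $i\ge0$ with $\zeta_i<\tau_0$ and $X_{\zeta_i}\in C$. By (5), $\delta E_yV=P_y(\tau_0<\infty)\le1$. Recurrence gives $V=\infty$ on $\{\tau_0=\infty\}$, so $\tau_0$ is finite.

Now sum (5) over $i$, on the events $\{\zeta_i<\tau_0\}$. Under every $P_y$, this shows that $X_{\tau_0}$ has law $\nu$ and is independent of the last $\zeta_i$ before $\tau_0$. The strong Markov property at $\tau_{j-1}$ and $\tau_j$ gives (i).

The last Poisson gap before $\tau_0$ starts in $C$, so its mean is at most $E_yV\le1/\delta$. This gives (ii).

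On $\{t<\tau_0\}$, the same count shows that the conditional mean number of $\zeta_i\in(t,\tau_0]$ with $X_{\zeta_i}\in C$ is at most $1+1/\delta$. By the compensation formula,
$$E\Big[\int_t^{\tau_0}\mathbf 1_C(X_u)\,du\ \Big|\ \mathcal F_t\Big]\le1+1/\delta\quad\text{on }\{t<\tau_0\}.\tag{6}$$

Let $\pi(g)=E_\nu\int_0^{\tau_0}g(X_u)\,du$. For bounded $g\ge0$, split $E_\nu\int_0^{\tau_0+t}g(X_u)\,du$ first at $t$ and then at $\tau_0$. Since $X_{\tau_0}$ has law $\nu$, we get $\pi(P_tg)=\pi(g)$. By (6), $\pi(R\mathbf 1_C)=\pi(C)<\infty$. As $R\mathbf 1_C>0$, the measure $\pi$ is $\sigma$-finite. It is therefore a multiple of $\phi$, which gives (iii).

Finally, write the square in (iv) as $2\int_0^{\tau_0}g(X_t)\int_t^{\tau_0}g(X_u)\,du\,dt$, and apply (6) and (iii). ∎

**Proof of Lemma 2** (i) Clearly $N\to\infty$ almost surely, so $v\to\infty$. Markov's inequality makes $N/v$ tight. If $N>il$, then each of the first $i$ blocks of $l$ steps of $S$ has sum at most $T$. Hence $P(N>il)\le P(N>l)^i$, and summing gives $v\le l/P(N\le l)$. So $P(N\le l)\le l/v$, and $v/N$ is tight.

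The strong law, applied to odd and even cycles separately, gives $\tau_j-S_j=o(j)$. Also $S_{N-1}\le T<S_N$, and each step of $S$ is at least $\beta$. For each $\eta\in(0,1)$ it follows that eventually $\tau_{\lfloor(1-\eta)N\rfloor}\le T<\tau_{\lceil(1+\eta)N\rceil}$. Thus $J_T/N\to1$.

(ii) The steps are positive, so $N\le N^{(j)}+2$. They are i.i.d., so $EN^{(j)}=EN$. Therefore
$$E|N-N^{(j)}|=2E(N-N^{(j)})^+\le4.\qquad∎$$

**Proof of Lemma 3** By (2) and Lemma 2, $\langle M\rangle_T=s^2N/v+o_p(1)$. Hence $(M_T,N/v)$ is tight in $\mathbb R\times(0,\infty)$. Pass to a subsequence along which it converges in law to $(\xi,\eta)$.

Fix $u\in\mathbb R$ and a Lipschitz function $g$ on $[0,\infty)$ that vanishes beyond $b/2$. Let $\tau^*$ be the minimum of $T$, $\tau_m$, and the first time at which $\langle M\rangle$ reaches $s^2b+1$. Then
$$Z_t=\exp\Big(iuM_{t\wedge\tau^*}+\tfrac12u^2\langle M\rangle_{t\wedge\tau^*}\Big)$$
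is a martingale, bounded uniformly over the designs. For $1\le j\le m$, put
$$d_j=Z_{\tau_j}-Z_{\tau_{j-1}},\qquad G=g(N/v),\qquad G_j=g(N^{(j)}/v).$$

The variable $G_j$ is a function of two sequences. The first, $(\rho_i)_{i<j}$, is $\mathcal F_{\tau_{j-1}}$-measurable. The second, $(\rho_i)_{i\ge j+2}$, is independent of $\mathcal F_{\tau_j}$. So $E[G_j\mid\mathcal F_{\tau_j}]$ is $\mathcal F_{\tau_{j-1}}$-measurable, and $E[d_jG_j]=0$. Hölder's inequality now gives
$$\big|E[(Z_{\tau_m}-Z_{\tau_0})G]\big|=\Big|\sum_{j=1}^mE[d_j(G-G_j)]\Big|\le\Big(\sum_{j=1}^mE|d_j|^4\Big)^{1/4}\Big(\sum_{j=1}^mE|G-G_j|^{4/3}\Big)^{3/4}.\tag{7}$$

Since $g$ is bounded and Lipschitz, Lemma 2(ii) bounds the last sum by $cm/v=O(1)$.

Let $q_j$ be the increment of $\langle M\rangle_{\cdot\wedge\tau^*}$ over cycle $j$. Then $\sum_jq_j\le s^2b+1$, and $\max_jq_j=o_p(1)$ by (2). The Burkholder–Davis–Gundy inequality and bounded convergence give
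$$\sum_jE|d_j|^4\le c\sum_jEq_j^2\le c\,E\max_jq_j\to0.$$
So (7) tends to zero.

By (2), $Z_{\tau_0}\to1$ in probability. By (2) and Lemma 2(i), $P(G\ne0,\ \tau^*\ne T)\to0$. Passing to the limit in (7), we obtain
$$E\big[e^{iu\xi+u^2s^2\eta/2}\,g(\eta)\big]=E\,g(\eta).$$
As $b$ and $g$ are arbitrary, $E[e^{iu\xi}\mid\eta]=e^{-u^2s^2\eta/2}$. Thus $\xi/\sqrt\eta$ has law $\mathbf N(0,s^2)$, whichever subsequence was chosen. ∎

**Proof of Lemma 4** The interval $[0,\tau_0]$ contributes $O_p(1)$, because $K$ is bounded and the path is continuous.

By Lemma 1(iii) and Assumption 3, the integral of $|g|\mathbf 1_{I\setminus C}$ over the first $m+1$ cycles has mean $o(vh^{d+2})$. The corresponding part of $J_t\phi(g)$ obeys the same bound. We may therefore assume that $g$ vanishes outside $C$, and then $g$ is uniformly bounded.

Let $Y_j$ and $Y_j^*$ be the integrals of $g$ and $|g|$ over cycle $j$. By Lemma 1, $EY_j=\phi(g)$ and $E(Y_j^*)^2=O(h^q)$. Kolmogorov's inequality, applied to odd and even cycles separately, gives
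$$\max_{j\le m+1}\Big|\sum_{i\le j}(Y_i-\phi(g))\Big|=O_p\big(\sqrt{vh^q}\big).$$
An unfinished cycle contributes at most $\big(\sum_{j\le m+1}(Y_j^*)^2\big)^{1/2}$, which has the same order. ∎

**Proof of Lemma 5** Assume $\Delta\le1$ and $2\sqrt\Delta<\varepsilon h$. The interval $[0,\tau_0+\Delta]$ contributes $O_p(1)$. Put $\theta_0=\tau_0$ and
$$\theta_{j+1}=(\theta_j+\Delta)\wedge\inf\{t>\theta_j:|X_t-X_{\theta_j}|=\sqrt\Delta\}.$$
By continuity, $\theta_j\to\infty$. Write $w_j=w(X_{\theta_j})$ and $E_j=E[\,\cdot\mid\mathcal F_{\theta_j}]$. By construction,
$$\Delta\le(\theta_{j+1}-\theta_j)+|X_{\theta_{j+1}}-X_{\theta_j}|^2.$$
Itô's formula for the last term gives $\Delta\le cw_j^2\,E_j(\theta_{j+1}-\theta_j)$. The standard second moment bound under linear growth, with Jensen's inequality, gives $E_yw^2(X_t)\le cw^2(y)$ for $t\le2$. Hence
$$E_j\int_{\theta_j}^{\theta_j+2\Delta}w^2(X_t)\,dt\le c\Delta w_j^2\le cw_j^4\,E_j(\theta_{j+1}-\theta_j).\tag{8}$$

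Let $o_j$ be the oscillation of $f$ on the closed ball of radius $\sqrt\Delta$ about $X_{\theta_j}$. It is $\mathcal F_{\theta_j}$-measurable. For $t\in[\theta_j,\theta_{j+1}]$, Assumption 2 gives
$$o_jw_j^4\le c\,\frac{\sqrt\Delta}h\,g(X_t),\qquad\text{where } g(y)=D\Big(\frac{y-x}h\Big)w^4(y).\tag{9}$$

For $t\ge\tau_0+\Delta$, split $[[t],t]$ at the points $\theta_j$. This shows that
$$|\bar f_t-f_t|\le\sum_jo_j\,\mathbf 1\{\theta_j<t\le\theta_j+2\Delta\}.$$
Using (8) and then (9),
$$E\int_{(\tau_0+\Delta)\wedge\tau_m}^{\tau_m}|\bar f_t-f_t|\,w^2(X_t)\,dt\le c\,E\sum_{j:\,\theta_j<\tau_m}o_jw_j^4(\theta_{j+1}-\theta_j)\le c\,\frac{\sqrt\Delta}h\,E\int_{\tau_0}^{\tau_m+1}g(X_t)\,dt.$$
The last expectation is $m\phi(g)+E_\nu\int_0^1g(X_t)\,dt$. Since $\tau_0\ge\zeta_1$ and $\zeta_1$ is independent of $X$, Lemma 1(iii) bounds the second term by $e\,\phi(g)$. Finally, $\phi(g)=O(1)$ by Assumption 3. ∎

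**Proof of Theorem 1** Fix $\lambda\in\mathbb R^d$ and put
$$g_1=f\,\lambda'\big(\mu-\mu(x)-h^2\Gamma\big),\qquad g_2=f^2\,\lambda'a\lambda,\qquad s^2=p(x)\,\lambda'a(x)\lambda\int K^2.$$

*The invariant integrals.* By Assumption 3, the complement of $C$ contributes $o(h^{d+2})$ to the $\phi$-integrals of $f$, $|g_1|$ and $g_2$. On $C$, substitute $y=x+hu$. Dominated convergence and the Lipschitz property of $\mu$ give
$$\phi(f)=h^d(p(x)+o(1)),\qquad\phi(g_2)=h^d(s^2+o(1)),\qquad\phi(|g_1|\mathbf 1_C)=O(h^{d+1}).$$

By Assumption 1(c), the function $\lambda'(\mu(y)-\mu(x))p(y)$ has a second-order expansion at $x$. Its remainder is $o(|y-x|^2)$, and is at most $c|y-x|^2$ on $C$. The linear and mixed quadratic terms integrate to zero against $f\mathbf 1_C$, by symmetry. The pure quadratic terms give $h^{d+2}(p(x)\lambda'\Gamma+o(1))$. Therefore $\phi(g_1)=o(h^{d+2})$.

*The denominator.* Dividing the second quantity in (3) by the first shows that $\sqrt\Delta/h=o(h^d)$. So Lemma 5 applies, with error $O_p(1)+o_p(vh^d)$. By (1) and Lemmas 2 and 4,
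$$H=p(x)Nh^d+o_p(vh^d)+O_p\big(1+\sqrt{vh^d}\big).$$
Since $H\to\infty$ in probability, this forces $vh^d\to\infty$. It follows that
$$H=p(x)Nh^d\,(1+o_p(1)).\tag{10}$$
In particular $v/\widehat L$ is tight. By (3), $v\sqrt\Delta/h=O(1)$, so the error in Lemma 5 is $O_p(1)$.

*The numerator.* Put
$$M_t=(vh^d)^{-1/2}\int_0^t\bar f_u\,\lambda'\sigma(X_u)\,dB_u .$$
Use (1), then Lemma 5, then Lemma 4 for $g_1$ with $q=d+1$:
$$\begin{aligned}H\lambda'\big(\widehat\mu-\mu(x)-h^2\Gamma\big)&=\sqrt{vh^d}\,M_T+\int_0^Tg_1(X_t)\,dt+O_p(1)\\&=\sqrt{vh^d}\,\big(M_T+o_p(1)\big)+o_p(vh^{d+2}).\end{aligned}\tag{11}$$

We have $|\bar f_t^2-f_t^2|\le c|\bar f_t-f_t|$ and $|a|\le cw^2$. So Lemma 5, and Lemma 4 for $g_2$ with $q=d$, show that $M$ satisfies (2). By Lemma 3,
$$M_T/\sqrt{N/v}\Rightarrow\mathbf N(0,s^2).$$

*Conclusion.* Dividing (11) by $H$ proves consistency. If $\widehat Lh^{d+4}=O_p(1)$, then $vh^{d+4}=O(1)$, and the last term of (11) is $o_p(\sqrt{vh^d})$. Dividing by $\sqrt H$ and using (10) gives the limit $\mathbf N(0,s^2/p(x))$. The Cramér–Wold device yields (4). The final assertion holds because $\sqrt H\,h^2=(\widehat Lh^{d+4})^{1/2}$. ∎

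**Proof of Proposition 1** Write $U\asymp V$ when $U/V$ and $V/U$ are tight. Rate conditions that hold in probability hold almost surely along a subsequence of designs, and we pass to one where needed. In both models below, $|y|$ serves as the Lyapunov function in BM's Assumption 1(b).

(i) Take $X_0=0$, $\mu=0$, $p(y)=(1+y^2)^{1.95}$, $a=1/p$ and $k(u)\propto(1+u^2)^{-2}$. We may take $D(u)=c_\varepsilon(1+|u|)^{-5}$, which is $\phi$-integrable, as BM require.

Write $X_t=W_{A_t}$, where $W$ is a Brownian motion and $\int_0^{A_t}p(W_u)\,du=t$. Put $r=T^{1/5.9}$ and $h=r^{-1/4}$. Brownian scaling gives $A_T\asymp r^2$. Consider
$$\int_0^Tf_t\,dt=\int_0^{A_T}(fp)(W_u)\,du.$$
The region $|W|\le1$ contributes $O_p(hr)=O_p(r^{0.75})$, since expected local times on this time scale are $O(r)$. On $|W|>1$, the integrand is comparable to $h^4|W|^{-0.1}$, and the contribution is $\asymp h^4r^{1.9}=r^{0.9}$. On the other hand, $\int_0^Tf_t\,dX_t$ has quadratic variation $\int_0^{A_T}f^2(W_u)\,du=O_p(r^{0.75})$.

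For each $T$, choose $\Delta$ so small that the sampling errors are negligible and BM's condition on $\Delta$ holds. Then $H\asymp r^{0.9}\to\infty$ and $h^4H\to0$. Yet $\sqrt H\,\widehat\mu=O_p(r^{0.375-0.45})\to0$, although $\Gamma=0$ and $a(0)=1$.

For (ii)–(iv), take smooth bounded Lipschitz coefficients with $\inf a>0$, $y\mu(y)\le0$, and $\mu(y)=-\operatorname{sign}y$ for $|y|\ge1$. On $[-\frac12,\frac12]$, let $\mu=0$ and $a(y)=1/(1-y)$. Start from the stationary density $p$. Let $k$ be smooth and supported in $[-1,1]$, and let $T$ be an integer.

For continuous $g$ with compact support, and any $T\to\infty$ and $h\to0$,
$$\frac1{Th}\int_0^Tg(X_t/h)\,dt\to p(0)\int g\quad\text{in probability}.\tag{12}$$
Indeed, if $\Lambda_T$ is the occupation density, the left side equals $T^{-1}\int g(u)\Lambda_T(hu)\,du$. Stationarity gives $E|\Lambda_T(y)-\Lambda_T(0)|/T\le E|\Lambda_1(y)-\Lambda_1(0)|$, which tends to zero with $y$. The ergodic theorem gives $\Lambda_T(0)/T\to p(0)$.

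Also $E\int_0^T|\bar f_t-f_t|\,dt=O(T\sqrt\Delta/h)$. So if $\Delta=T^{-5}$ and $Th\ge1$, then
$$\frac{H}{Th}\to p(0)\ \text{ in probability},\qquad H\widehat\mu=\int_0^Tf_t\,\sigma(X_t)\,dB_t+o_p(1).$$
For two such designs $(T,h)$ and $(T',h')$, the cross variation of these integrals is $O_p((T\wedge T')(h\wedge h'))$. This is $o_p(\sqrt{ThT'h'})$ when $h'/h\to0$. Now apply (12) and the central limit theorem for continuous martingales whose bracket matrix has a constant limit. For finitely many designs with bandwidths of different orders, the statistics $\sqrt H\,\widehat\mu$ converge jointly to independent $\mathbf N(0,\int k^2)$ variables.

(ii) Choose whichever of $h=T^{-1/2}$ and $h=T^{-1/3}$ gives the larger statistic. Both satisfy the rate conditions, and $\Gamma=0$. The limit is the maximum of two independent centered normals, which has positive mean.

(iii) Fix an integer $j\ge1$. Use the spans $T^i$ and bandwidths $j/T^i$, for $i=1,\dots,q$. The $q$ estimates are asymptotically independent $\mathbf N(0,\int k^2/(jp(0)))$ variables. Choose $q$, and then $T$, so that with probability at least $1-2^{-j}$ some estimate exceeds $1$ and every ratio $\widehat L/T^i$ lies in $[p(0)/2,2p(0)]$.

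List these blocks of designs for $j=1,2,\dots$, with increasing spans and vanishing bandwidths. By the Borel–Cantelli lemma, almost surely $\widehat Lh\to\infty$ and $(\Delta\log(1/\Delta))^{1/2}\widehat L/h\to0$. These are the hypotheses of BM's Theorem 4. But $\limsup\widehat\mu\ge1$ almost surely, while $\mu(0)=0$.

(iv) Take $h=T^{-4}$ and $\Delta=T^{-18}$. By (12) and the sampling bound, $\widehat L/T\to p(0)$ in probability. Hence the hypotheses of BM's Theorem 7 hold:
$$\widehat L\to\infty,\qquad(\Delta\log(1/\Delta))^{1/2}\,\widehat L/h\to0,\qquad h^5\widehat L/\Delta\to0.$$
Itô's formula gives
$$H(\widehat a-1)=\int_0^T\bar f_t\,(a(X_t)-1)\,dt+2\int_0^T\bar f_t\,(X_t-X_{[t]})\,dX_t+O_p(\Delta).$$
The second integral is $O_p(\sqrt{Th\Delta})=O_p(T^{-10.5})$.

In the first integral, replace $\bar f_t$ by $f_t$. With $e_t=|X_t-X_{[t]}|$, the integrand changes by at most $c\,e_t(h+e_t)/h$. It changes only on the event $\{|X_t|\wedge|X_{[t]}|\le h\}$, which has probability $O(h)$. By the Cauchy–Schwarz inequality, the total change is $O_p(T\sqrt{\Delta h})=O_p(T^{-10})$.

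Let $F''(u)=uk(u)$, with $F=0$ on $(-\infty,-1]$. By symmetry of $k$, $F'$ has compact support and $F$ is bounded. Near zero, $\mu=0$ and $a(y)-1=y\,a(y)$. Itô's formula for $h^3F(X_t/h)$ therefore gives
$$\int_0^Tf_t\,(a(X_t)-1)\,dt=-2h^2\int_0^TF'(X_t/h)\,\sigma(X_t)\,dB_t+O(h^3).$$
By (12), after division by $h^2\sqrt{Th}=T^{-9.5}$ this has a nondegenerate normal limit. Since $\sqrt{H\Delta}\asymp T^{-10.5}$, we conclude that $\sqrt{H/\Delta}\,|\widehat a-1|\asymp T$. ∎
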